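\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Id}{\mathrm{Id}}

\title{Lower Bounds on the Transition Band of Discrete Time-Frequency Limiting Operators beyond the Fourier Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contiguous block with $N\le M/2$ rows of the $M\times M$ discrete Fourier transform (DFT) matrix has $O(\log N\log\frac1\eps)$ squared singular values in $(\eps,1-\eps)$. We ask how much a different transform can lower this count. For every unitary matrix with entries of equal modulus, $2\le N\le M/2$ and $\eps\le\frac1{20}$, we show that the count, averaged over the cyclic position of the block and its number of columns, is at least $\frac1{12}\log\frac N2-\frac1{64}$. When $M$ is a power of two, a reordered DFT attains this order uniformly in $\eps$. Among the same matrices, for $M\ge5$, the DFT is the only minimizer of the averaged eigenvalue sum $\sum\lambda(1-\lambda)$, up to phases and conjugation. Finally, every unitary matrix with squared entries at most $M^{-\alpha}$ has a leading block whose count is at least of order $\log M$, provided $\eps\le\alpha/1500$.
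\end{abstract}

\section{Introduction}
Since the work of Slepian, Pollak, and Landau, the conflict between timelimiting and bandlimiting has been studied through the eigenvalues of the composition of the two operations~\cite{SP,Slepian}. Most of these eigenvalues are close to $0$ or $1$, and those in $(\eps,1-\eps)$ make up the \emph{transition band}. For fixed $\eps$ and a growing time-bandwidth product $c$, Landau and Widom~\cite{LW} proved that the band holds asymptotically $\frac{2}{\pi^2}\log c\,\log\frac{1-\eps}{\eps}$ eigenvalues.

In the finite setting the eigenvectors are the \emph{periodic discrete prolate spheroidal sequences} (PDPSSs)~\cite{JR,Grunbaum}, and the eigenvalues are the squared singular values of a contiguous block of the $M\times M$ DFT matrix. Edelman, McCorquodale, and Toledo~\cite{EMT} bounded the transition band of these blocks and used their low numerical rank to save communication in a parallel DFT. Zhu, Karnik, Davenport, Romberg, and Wakin~\cite{ZKDRW} sharpened the bound to $O(\log N\log\frac1\eps)$ for blocks with $N\le M/2$ rows.

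The Fourier case has since been refined in several directions. Karnik, Romberg, and Davenport~\cite{KRD} gave nonasymptotic upper bounds with the Landau--Widom constant in the nonperiodic settings. Kulikov and Dam Larsen~\cite{KDL} gave sharp uniform estimates in higher dimensions, with matching lower bounds for boxes and small $\eps$. The smallest singular values of DFT blocks are treated in~\cite{Barnett,SU}. All of these results rely on the Fourier kernel, so they leave open whether another transform, or another ordering of the DFT, could avoid the factor $\log N$. The closest transform-independent results that we know are those of Olevskii~\cite{Olevskii} and Bochkarev~\cite{Bochkarev}, who proved logarithmic growth of the Lebesgue functions of every uniformly bounded orthonormal system. Their theorems concern $L^1$ norms of bandlimiting kernels and do not count eigenvalues.

In this paper we show that, for small $\eps$ and on average over blocks, no unitary matrix with entries of equal modulus avoids the factor $\log N$ (Theorem~\ref{thm:count}). This includes the square blocks considered in~\cite{EMT,ZKDRW} (Corollary~\ref{cor:square}). The factor $\log\frac1\eps$, in contrast, can be removed when $M$ is a power of two (Proposition~\ref{prop:rev}). We also characterize the DFT as the exact minimizer of an averaged quadratic measure of the transition band (Theorem~\ref{thm:dft}). For general unitary matrices we bound the widest transition band from below in terms of the entropy of the entries (Theorem~\ref{thm:entropy}).

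\section{Main Results}
\subsection{Time and Band-limiting Operators}
Let $[M]=\{0,\ldots,M-1\}$. The \emph{interval} $[s,s+d)$ is the set $\{s,\ldots,s+d-1\}$ reduced modulo $M$. Logarithms are natural unless a base is shown.

Let $U$ be an $M\times M$ unitary matrix with columns $f_0,\ldots,f_{M-1}$. We call $U$ \emph{flat} if all its entries have modulus $M^{-1/2}$, that is, if $\sqrt M\,U$ is a complex Hadamard matrix~\cite{TZ}. Examples are the Walsh--Hadamard matrix and the DFT matrix
\[
F_M[x,y]=M^{-1/2}\omega^{-xy},\qquad \omega=e^{2\pi i/M},
\]
with their rows and columns in any order.

For $I,J\subseteq[M]$, let $P_I$ be the timelimiting projection onto the coordinates in $I$, let $P_I^\perp=\Id-P_I$, and let $Q_J=\sum_{y\in J}f_yf_y^*$ be the bandlimiting projection. We regard
\[
T_{I,J}=P_IQ_JP_I
\]
as an operator on $\C^I$. Its eigenvalues $\lambda^{(\ell)}$ lie in $[0,1]$, and the nonzero ones are the squared nonzero singular values of the $I\times J$ block of $U$. For $U=F_M$, $I=[0,N)$ and $J=[-K,K+1)$, they are the PDPSS eigenvalues of~\cite{ZKDRW}. We measure the transition band by
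\begin{align*}
n_\eps(I,J)&=\#\{\ell:\eps<\lambda^{(\ell)}<1-\eps\},\\
V(I,J)&=\sum_\ell\lambda^{(\ell)}(1-\lambda^{(\ell)}).
\end{align*}
The symbol $\E_N$ denotes the average over the blocks
\[
I=[s,s+N),\qquad J=[t,t+k),
\]
where the positions $s,t$ and the bandwidth $k$ are independent and uniform in $[M]$. Throughout, $\gamma=\eps(1-\eps)$.

\subsection{Limits of Eigenvalue Concentration}

\begin{thm}\label{thm:count}(Transition band of a flat matrix)
Let $U$ be flat, $2\le N\le M/2$, and $0\le\eps<\frac12-\frac1{\sqrt6}=0.0917\ldots$. Then
\[
\E_N\,n_\eps(I,J)\ \ge\ \frac{1-12\gamma}{6(1-4\gamma)}\,\log\frac N2-\frac1{64}.
\]
The same bound holds if $t$ is fixed and only $s,k$ are averaged.
\end{thm}

The condition on $\eps$ says that $\gamma<\frac1{12}$. The coefficient is at least $\frac1{12}$ whenever $\gamma\le\frac1{20}$. At the cost of a smaller $\eps$ we can also fix the bandwidth, which gives a converse to~\cite[Corollary~1]{ZKDRW} for all flat matrices.

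\begin{cor}\label{cor:square}
Let $U$ be flat and $M=pL$ with integers $p,L\ge2$. If $0\le\eps\le\frac1{20(p+1)^2}$, then the average of $n_\eps(I,J)$ over all pairs of intervals $I,J$ of length $L$ is at least
\[
\frac1{p+1}\left(\frac1{12}\log\frac L2-\frac1{64}\right).
\]
\end{cor}

These lower bounds stay bounded as $\eps\to0$, and the next example shows that they must. It rests on the familiar rank-one blocks behind the radix-2 FFT; see~\cite{DVB}.

\begin{prop}\label{prop:rev}
Let $M=2^q$, and let $U$ be $F_M$ with both rows and columns in bit-reversed order. For every interval $I$ of length $N\ge1$ and every interval $J$,
\[
n_0(I,J)\le4\log_2(2N).
\]
\end{prop}

Thus, for $M=2^q$, $2\le N\le M/2$ and $0\le\eps\le\frac1{20}$,
\[
\frac1{12}\log\frac N2-\frac1{64}\le\min_{U\text{ flat}}\E_N\,n_\eps\le4\log_2(2N).
\]
The proof of Proposition~\ref{prop:rev} also produces blocks with $n_0=0$, including one of size $\frac M2\times\frac M2$. The lower bounds therefore cannot hold for each block separately.

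When the transition band is measured by $V$, the best flat matrix can be identified exactly.

\begin{thm}\label{thm:dft}(Extremality of the DFT)
Let $U$ be flat, $M\ge5$, and $2\le N\le M/2$. Then
\[
\E_N\,V(I,J)\ \ge\ v(N,M):=\sum_{d=1}^{M-1}\frac{\min(d,M-d,N)}{2M^2\sin^2(\pi d/M)}.
\]
Equality holds if and only if $U=D_1F_MD_2$ or $U=D_1\overline{F_M}D_2$ for diagonal unitary matrices $D_1,D_2$. Moreover,
\[
\frac1{\pi^2}\log N\le v(N,M)\le\frac1{\pi^2}\log N+\frac12 .
\]
\end{thm}

Theorem~\ref{thm:dft} does not imply Theorem~\ref{thm:count} for a fixed $\eps>0$. Indeed, $N$ eigenvalues of size $(\log N)/N$ would give $V\approx\log N$ with an empty transition band.

Flatness can be relaxed considerably. The \emph{entropy} of a unitary matrix, a quantity used by Ailon~\cite{Ailon} in circuit lower bounds, is
\[
H(U)=\frac1M\sum_{x,y}|U[x,y]|^2\log\frac1{|U[x,y]|^2}.
\]
It equals $0$ for permutation matrices and $\log M$ for flat matrices. Let $n^*_\eps(U)$ be the maximum of $n_\eps([0,s),[0,k))$ over the leading blocks, $0\le s,k\le M$.

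\begin{thm}\label{thm:entropy}(General unitary matrices)
Let $M\ge2$ and $0<\eps<\frac12$.

(a) Every $M\times M$ unitary matrix $U$ satisfies
\[
n_\eps^*(U)\ge\frac{\eps^2}{2\log(1/\eps)}\Big(H(U)-243\,\eps\lceil\log_2M\rceil\Big)-\frac14 .
\]

(b) If $M$ is a power of two, there is a unitary $U$ with $H(U)\ge\frac\eps2\log M$ and $n_\eps(I,J)=0$ for all $I,J\subseteq[M]$.
\end{thm}

So $\eps\log M$ is, up to a constant factor, the entropy at which a logarithmic transition band becomes unavoidable. For instance, suppose that $|U[x,y]|^2\le M^{-\alpha}$ for all $x,y$, where $\alpha>0$. Then $H(U)\ge\alpha\log M$. Applying (a) with $\eps=\alpha/1500$, and noting that $n_\eps$ is nonincreasing in $\eps$, gives
\[
n^*_\eps(U)\ge c(\alpha)\log M-\tfrac14\quad\text{for all }\eps\le\alpha/1500,
\]
with $c(\alpha)>0$. This covers the cosine and Hartley transforms under every ordering of their rows and columns.

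The constants in Theorems~\ref{thm:count} and~\ref{thm:entropy} have not been optimized. We do not know whether a logarithmic lower bound for flat matrices holds for every $\eps<\frac12$.

\section{Proof of the main results}
\subsection{Supporting Results on Projections}
The idea behind Theorems~\ref{thm:count} and~\ref{thm:entropy} is to take the first column outside the band and truncate it to a set $S$. As the band grows, all eigenvalues belonging to $S$ must travel from $0$ to $1$. This forces bandlimiting to move part of the truncated column out of $S$, for a typical bandwidth. Truncations at well-separated scales are nearly orthogonal, so their contributions to the transition band add up.

We start with standard facts about two projections.

\begin{lem}\label{lem:two}
Let $P=P_I$, $Q=Q_J$, $n=n_\eps(I,J)$, and $0\le\eps<\frac12$.

(a) $V(I,J)=\|P^\perp QP\|_F^2$. There is an orthogonal projection $\Pi$ of rank $n$ such that every unit vector $u\in\C^I$ satisfies
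\[
\|P^\perp Qu\|^2\le\gamma+(\tfrac14-\gamma)\|\Pi u\|^2 .
\]

(b) The commutator $[P,Q]$ has exactly $2n$ singular values greater than $\sqrt\gamma$. There is an orthogonal projection $\widetilde\Pi$ of rank $2n$ such that every unit vector $u\in\C^M$ satisfies
\[
\|P^\perp QPu\|^2+\|PQP^\perp u\|^2\le\eps+\tfrac14\|\widetilde\Pi u\|^2 .
\]
\end{lem}

\begin{proof}
With $T=T_{I,J}$ we have $(P^\perp QP)^*(P^\perp QP)=T-T^2$. The number $\lambda(1-\lambda)$ is at most $\frac14$, and it exceeds $\gamma$ exactly when $\eps<\lambda<1-\eps$. This gives (a), with $\Pi$ the spectral projection of $T$ for $(\eps,1-\eps)$.

The matrix $[P,Q]=PQP^\perp-P^\perp QP$ has each nonzero singular value of $P^\perp QP$ twice, and the left side in (b) is $\|[P,Q]u\|^2$. Take $\widetilde\Pi$ to be the spectral projection of $[P,Q]^*[P,Q]$ for $(\gamma,\frac14]$, and use $\gamma\le\eps$.
\end{proof}

Write $Q_k=Q_{[0,k)}$ for $0\le k\le M$. For nonempty $S\subseteq[M]$ and $k\in[M]$, define
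\begin{gather*}
\theta_{S,k}=\|P_Sf_k\|^2,\qquad u_{S,k}=P_Sf_k/\sqrt{\theta_{S,k}},\\
\kappa_{S,k}=\|P_S^\perp Q_ku_{S,k}\|^2 .
\end{gather*}
Pairs with $\theta_{S,k}=0$ are omitted from all sums. The next lemma applies the spectral averaging principle of Birman and Solomyak~\cite{BS} to a sequence of rank-one updates.

\begin{lem}\label{lem:avg}
(a) If $U$ is flat, then
\[
\frac1M\sum_{k\in[M]}\kappa_{S,k}=\frac16\Big(1-\frac{|S|^2}{M^2}\Big).
\]

(b) For every unitary $U$ and every $\eta>0$,
\[
\sum_{k:\ \kappa_{S,k}+\theta_{S,k}\le\eta}\theta_{S,k}\le4e\,\eta\,|S| .
\]
\end{lem}

\begin{proof}
Drop $S$ from the subscripts and let $T_k=P_SQ_kP_S$ on $\C^S$. Then $T_0=0$, $T_M=\Id$, and
\[
T_{k+1}=T_k+\theta_ku_ku_k^*,\qquad \kappa_k=a_k-b_k,
\]
where $a_k=\langle T_ku_k,u_k\rangle$ and $b_k=\|T_ku_k\|^2$.

(a) Here $\theta_k=\theta=|S|/M$ for all $k$, and
\begin{align*}
\tr T_{k+1}^2-\tr T_k^2&=2\theta a_k+\theta^2,\\
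\tr T_{k+1}^3-\tr T_k^3&=3\theta b_k+3\theta^2a_k+\theta^3 .
\end{align*}
Both left sides sum over $k$ to $|S|=M\theta$. The means $\bar a,\bar b$ therefore satisfy $2\bar a+\theta=1$ and $3\bar b+3\theta\bar a+\theta^2=1$. Solving gives $\bar a-\bar b=(1-\theta^2)/6$.

(b) Consider the entire function $\Phi(\lambda)=\int_0^\lambda e^{-z(1-z)/\eta}\,dz$. It satisfies $\Phi(1)\le2\int_0^{1/2}e^{-z/(2\eta)}dz\le4\eta$. For $0\le\tau\le1$ put $T(\tau)=T_k+\tau\theta_ku_ku_k^*$. Since $a_k\ge0$ we have $\|T(\tau)u_k\|^2\ge b_k$, and hence
\[
\langle(T(\tau)-T(\tau)^2)u_k,u_k\rangle\le\kappa_k+\theta_k .
\]
Jensen's inequality for the spectral measure of $u_k$ now gives
\begin{align*}
\frac{d}{d\tau}\tr\Phi(T(\tau))&=\theta_k\langle\Phi'(T(\tau))u_k,u_k\rangle\\
&\ge\theta_k\,e^{-(\kappa_k+\theta_k)/\eta}.
\end{align*}
Integrating over $\tau$ and summing over $k$ yields
\[
\sum_k\theta_ke^{-(\kappa_k+\theta_k)/\eta}\le|S|\Phi(1)\le4\eta|S|,
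\]
which implies (b).
\end{proof}

The near-orthogonality of nested truncations is the weighted Hardy inequality~\cite{Copson}. We include its classical proof.

\begin{lem}\label{lem:hardy}
Let $f\in\C^M$ and $S_1\subseteq\cdots\subseteq S_m\subseteq[M]$, with $\theta_r=\|P_{S_r}f\|^2>0$. Put $\theta_0=0$ and $u_r=P_{S_r}f/\sqrt{\theta_r}$. Then
\[
\sum_{r=1}^m\Big(1-\frac{\theta_{r-1}}{\theta_r}\Big)u_ru_r^*\preceq4P_{S_m}.
\]
\end{lem}

\begin{proof}
Fix $z\in\C^M$ and let $S_0=\emptyset$. Put $w_r=\theta_r-\theta_{r-1}$, $c_r=\|P_{S_r\setminus S_{r-1}}z\|$, $A_0=0$, and $A_r=\theta_r^{-1}\sum_{j\le r}\sqrt{w_j}\,c_j$. By Cauchy--Schwarz, $|\langle z,u_r\rangle|^2\le\theta_rA_r^2$. The quadratic form of the left side at $z$ is therefore at most $\sum_rw_rA_r^2$. Next,
\begin{align*}
2\sqrt{w_r}\,c_rA_r&=2\theta_rA_r^2-2\theta_{r-1}A_{r-1}A_r\\
&\ge w_rA_r^2+\theta_rA_r^2-\theta_{r-1}A_{r-1}^2 .
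\end{align*}
Summing gives $\sum w_rA_r^2\le2\sum\sqrt{w_r}\,c_rA_r$. By Cauchy--Schwarz again, $\sum w_rA_r^2\le4\sum c_r^2=4\|P_{S_m}z\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}
A cyclic shift of the columns preserves flatness, so it suffices to treat $t=0$. For an interval $I$ of length $N$, let $\Pi_{I,k}$ be the projection of Lemma~\ref{lem:two}(a) for the pair $I$, $[0,k)$. Let $\bar n$ be the average of its rank over $I$ and $k$, and put $N'=\lfloor N/2\rfloor$.

Take $S=[s,s+d)$ with $1\le d\le N'$. Because $2N\le M$, the set $S$ is the intersection of
\[
I_1=[s,s+N)\quad\text{and}\quad I_2=[s+d-N,s+d).
\]
Hence $P_S^\perp\preceq P_{I_1}^\perp+P_{I_2}^\perp$, and Lemma~\ref{lem:two}(a) gives
\begin{multline}\label{eq:split}
\kappa_{S,k}\le2\gamma\\
+(\tfrac14-\gamma)\big(\|\Pi_{I_1,k}u_{S,k}\|^2+\|\Pi_{I_2,k}u_{S,k}\|^2\big).
\end{multline}

Write $I^-_d$ and $I^+_d$ for the first and the last $d$ elements of an interval $I$. Then $S=(I_1)^-_d=(I_2)^+_d$. For fixed $d$, each of $I_1$ and $I_2$ runs once through all intervals of length $N$ as $s$ runs through $[M]$. Averaging \eqref{eq:split} over $s$ and $k$ and using Lemma~\ref{lem:avg}(a), we obtain
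\begin{equation}\label{eq:scale}
\frac16-\frac{d^2}{6M^2}-2\gamma\le(\tfrac14-\gamma)\,\E_{I,k}\sum_{\pm}\|\Pi_{I,k}u_{I^\pm_d,k}\|^2 .
\end{equation}

Now fix $I$ and $k$, and apply Lemma~\ref{lem:hardy} with $f=f_k$ to each of the chains $(I^-_d)_{d\le N'}$ and $(I^+_d)_{d\le N'}$. By flatness the weights equal $1/d$. The two chains occupy disjoint coordinates, so
\[
\sum_{d=1}^{N'}\frac1d\sum_\pm u_{I^\pm_d,k}\,u_{I^\pm_d,k}^*\preceq4P_I .
\]
Taking the trace against $\Pi_{I,k}$ gives
\[
\sum_{d=1}^{N'}\frac1d\sum_\pm\|\Pi_{I,k}u_{I^\pm_d,k}\|^2\le4\rank\Pi_{I,k}.
\]
We multiply \eqref{eq:scale} by $1/d$ and sum over $d$ to conclude that
\[
(1-4\gamma)\,\bar n\ge\frac{1-12\gamma}6\sum_{d=1}^{N'}\frac1d-\frac{N'(N'+1)}{12M^2}.
\]
The harmonic sum is at least $\log(N'+1)\ge\log(N/2)$. The last term is at most $\frac1{96}$, since $1\le N'\le M/4$. Dividing by $1-4\gamma>\frac23$ completes the proof.\hfill$\square$

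\subsection{Proof of Corollary~\ref{cor:square}}
Let $|I|=L$ and $J=[t,t+k)$ with $k\in[M]$. Split $J$ into at most $p-1$ consecutive intervals of length $L$ and a remainder $[a,a+r)$ with $0\le r<L$. Since $2L\le M$, the remainder is the intersection of $J'=[a,a+L)$ and $J''=[a+r-L,a+r)$. Its projection is $Q_{J'}Q_{J''}$, and
\[
[P_I,Q_{J'}Q_{J''}]=[P_I,Q_{J'}]Q_{J''}+Q_{J'}[P_I,Q_{J''}].
\]
Thus $[P_I,Q_J]$ is a sum of at most $p+1$ terms. Each term is a commutator $[P_I,Q_{J_m}]$ with $|J_m|=L$, possibly multiplied by a projection.

By Lemma~\ref{lem:two}(b), the $m$th term is within $\sqrt\gamma$, in operator norm, of a matrix of rank at most $2n_\eps(I,J_m)$. These errors add up to at most $(p+1)\sqrt\eps\le\sqrt{1/20}$. Define $\eps_0<\frac12$ by $\eps_0(1-\eps_0)=\frac1{20}$. A second use of Lemma~\ref{lem:two}(b) gives
\[
n_{\eps_0}(I,J)\le\sum_mn_\eps(I,J_m).
\]
For fixed $k$ and uniform $t$, each $J_m$ is uniformly positioned and independent of $I$. Averaging, and applying Theorem~\ref{thm:count} with $N=L$ and threshold $\eps_0$, proves the corollary.\hfill$\square$

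\subsection{Proof of Proposition~\ref{prop:rev}}
Call an interval \emph{dyadic} if it has the form $[m2^a,(m+1)2^a)$. Bit reversal maps it onto a residue class modulo $2^{q-a}$. Let $I_0$ and $J_0$ be dyadic, of lengths $2^a$ and $2^{q-a}$. Modulo $M$,
\[
(x_0+2^{q-a}x)(y_0+2^ay)\equiv x_0y_0+2^{q-a}y_0x+2^ax_0y,
\]
so the $I_0\times J_0$ block of $U$ has rank one. It has $M$ entries of modulus $M^{-1/2}$, so its nonzero singular value is $1$. By Lemma~\ref{lem:two}(b) with $\eps=0$, we get $[P_{I_0},Q_{J_0}]=0$.

Any interval $J$ is a disjoint union of dyadic intervals of length $2^{q-a}$ and at most two further pieces, each contained in such a dyadic interval. For each further piece $J'$, the matrix $P_{I_0}Q_{J'}$ has rank at most one. Hence $\rank[P_{I_0},Q_J]\le4$.

Finally, $I$ is the disjoint union of its maximal dyadic subintervals, and there are at most two of each length $2^a\le N$. Therefore
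\[
2n_0(I,J)=\rank[P_I,Q_J]\le8\log_2(2N).
\]
This proves the proposition.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dft}}
We express $\E_NV$ as a linear function of a doubly stochastic matrix and then rearrange, as in the usual proof of the optimality of the Karhunen--Lo\`eve basis. Write $|d|=\min(d,M-d)$ for $d\in[M]$.

For $j\in[M]$ define the unitary matrix $X_j=\sum_y\omega^{-jy}f_yf_y^*$. Fourier inversion gives
\begin{equation}\label{eq:inv}
U[x,y]\,\overline{U[x',y]}=\frac1M\sum_{j\in[M]}X_j[x,x']\,\omega^{jy}.
\end{equation}
We have $X_0=\Id$. By flatness, $X_j$ has zero diagonal for $j\ne0$. By flatness and Parseval's identity, $\sum_j|X_j[x,x']|^2=1$ for all $x,x'$. It follows that
\[
\rho(d,j)=\frac1M\sum_{x\in[M]}|X_j[x+d,x]|^2,\quad 1\le d,j\le M-1,
\]
is a doubly stochastic matrix.

For $x\ne x'$ and $J=[t,t+k)$, summing \eqref{eq:inv} over $y\in J$ gives
\[
Q_J[x,x']=\frac1M\sum_{j\ne0}X_j[x,x']\,\omega^{jt}\,\frac{\omega^{jk}-1}{\omega^j-1}.
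\]
Averaging the squared modulus over $t$ removes the cross terms, and $|\omega^{jk}-1|^2$ has mean $2$ over $k$. Hence
\[
\E_{t,k}|Q_J[x,x']|^2=\sum_{j\ne0}\beta_j|X_j[x,x']|^2,
\]
where $\beta_j=1/(2M^2\sin^2(\pi j/M))$. Since $N\le M/2$, exactly $\min(|d|,N)$ of the $M$ intervals of length $N$ contain $x$ but not $x+d$. By Lemma~\ref{lem:two}(a),
\begin{equation}\label{eq:lin}
\E_NV=\sum_{d,j\ne0}\rho(d,j)\min(|d|,N)\,\beta_j .
\end{equation}

Let $B_a=\{d:1\le|d|\le a\}$, with complements taken in $\{1,\ldots,M-1\}$. Then
\[
\min(|d|,N)=\sum_{a=0}^{N-1}1_{B_a^c}(d),\qquad
\beta_j=\sum_{b=1}^{\lfloor M/2\rfloor}c_b1_{B_b}(j).
\]
All $c_b$ are positive, because $\beta_j$ is positive and strictly decreasing in $|j|$. So \eqref{eq:lin} equals $\sum_{a,b}c_b\,\rho(B_a^c\times B_b)$, where $\rho$ of a set denotes the sum of its entries. Double stochasticity gives
\begin{equation}\label{eq:layer}
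\begin{split}
\rho(B_a^c\times B_b)&=\#B_b-\rho(B_a\times B_b)\\
&\ge\max(\#B_b-\#B_a,0).
\end{split}
\end{equation}
For $U=F_M$, the matrix $\rho$ is the permutation $j=M-d$. Then \eqref{eq:layer} is an equality for all $a,b$, and \eqref{eq:lin} equals $v(N,M)$. This proves the inequality. Conjugation and diagonal unitary factors do not change the singular values of any block, so all the listed matrices attain equality.

Conversely, suppose that equality holds. As $N\ge2$, \eqref{eq:layer} must be an equality for $a=b=1$. Thus $\rho(B_1\times B_1)=2$, and so $\rho(1,j)=0$ unless $j\equiv\pm1$. By \eqref{eq:inv}, there are numbers $g_x,h_x$ with
\[
\frac{U[x+1,y]}{U[x,y]}=g_x\omega^y+h_x\omega^{-y}\quad\text{for all }y.
\]
The left side has modulus one, so
\[
|g_x|^2+|h_x|^2+g_x\overline{h_x}\,\omega^{2y}+\overline{g_x}h_x\,\omega^{-2y}=1 .
\]
For $M\ge5$ the frequencies $0,2,-2$ are distinct modulo $M$, which forces $g_xh_x=0$. Each row is therefore the previous row multiplied by a unimodular constant and by $\omega^{\pm y}$. If two consecutive signs differed, rows $x$ and $x+2$ would be proportional, contradicting unitarity. All signs thus agree, and $U$ has the stated form.

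Finally, $z^{-2}\le\sin^{-2}z\le z^{-2}+1$ on $(0,\pi/2]$. Keeping only the terms with $|d|<N$ gives
\[
v(N,M)\ge\frac1{\pi^2}\sum_{d=1}^{N-1}\frac1d\ge\frac{\log N}{\pi^2}.
\]
In the other direction,
\begin{align*}
v(N,M)&\le\frac1{\pi^2}\sum_{d\ge1}\frac{\min(d,N)}{d^2}+\frac N{2M}\\
&\le\frac{\log N+2}{\pi^2}+\frac14\le\frac{\log N}{\pi^2}+\frac12 .
\end{align*}
This completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:entropy}}
We first prove (a). Intervals do not wrap around in this proof. Write $P_x=P_{[0,x)}$, $n^*=n^*_\eps(U)$, and $R=\lceil\log_2M\rceil$.

The \emph{cells} of level $r\in\{0,\ldots,R\}$ are the nonempty sets $\{m2^r,\ldots,(m+1)2^r-1\}\cap[M]$. Cells of different levels are regarded as distinct, and sums over cells run over the levels $1,\ldots,R$. A cell $S$ of level $r\ge1$ is the union of at most two cells of level $r-1$. Let $\sigma_{S,k}\in[0,\frac12]$ be the smaller of their shares of $\theta_{S,k}$, with $\sigma_{S,k}=0$ if there is only one. With $h$ the binary entropy function, the chain rule applied to each column gives
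\begin{equation}\label{eq:chain}
H(U)=\frac1M\sum_{S,k}\theta_{S,k}\,h(\sigma_{S,k}).
\end{equation}
Note also that $\sum_{S,k}\theta_{S,k}=MR$.

Call a pair $(S,k)$ \emph{good} if $\kappa_{S,k}+\theta_{S,k}>32\eps$, and \emph{bad} otherwise. The cells of each level partition $[M]$, so Lemma~\ref{lem:avg}(b) gives
\begin{equation}\label{eq:bad}
\frac1M\sum_{\text{bad}}\theta_{S,k}\le128e\,\eps R .
\end{equation}

Let $\widetilde\Pi_{x,k}$ be the projection of Lemma~\ref{lem:two}(b) for $P_x$ and $Q_k$. For $x,k\in[M]$ put
\[
Z_{x,k}=\widetilde\Pi_{x,k}+\widetilde\Pi_{x+1,k}+f_kf_k^* .
\]
Then $Z_{x,k}\succeq0$ and $\tr Z_{x,k}\le4n^*+1$. We claim that every good pair satisfies
\begin{equation}\label{eq:good}
\sum_{x\in S}|f_k[x]|^2\,\langle Z_{x,k}u_{S,k},u_{S,k}\rangle\ge8\eps^2\,\theta_{S,k}.
\end{equation}
To see this, write $S=[a,b)$, $u=u_{S,k}$, $\theta=\theta_{S,k}$ and $Q=Q_k$. Since $\kappa_{S,k}=\|P_aQu\|^2+\|P_b^\perp Qu\|^2$, one of three cases occurs.

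\emph{Case 1: $\theta>16\eps$.} For every $x$ we have $\langle Z_{x,k}u,u\rangle\ge|\langle f_k,u\rangle|^2=\theta>16\eps$, and \eqref{eq:good} follows.

\emph{Case 2: $\|P_b^\perp Qu\|^2>8\eps$.} Let
\[
G=\{x\in S:\|P_{x+1}^\perp u\|^2\le2\eps\}.
\]
This is a nonempty final segment of $S$. Either $G=S$, or the point just before $G$ violates the defining inequality. In both situations $\|P_Gu\|^2\ge2\eps$, that is, $\sum_{x\in G}|f_k[x]|^2\ge2\eps\theta$. For $x\in G$,
\begin{align*}
\|P_{x+1}^\perp QP_{x+1}u\|&\ge\|P_b^\perp QP_{x+1}u\|\\
&\ge\sqrt{8\eps}-\sqrt{2\eps}=\sqrt{2\eps}.
\end{align*}
Lemma~\ref{lem:two}(b) then gives $\|\widetilde\Pi_{x+1,k}u\|^2\ge4\eps$. Summing over $G$ yields \eqref{eq:good}.

\emph{Case 3: $\|P_aQu\|^2>8\eps$.} Use the initial segment $G=\{x\in S:\|P_xu\|^2\le2\eps\}$. As in Case 2, $\|P_Gu\|^2\ge2\eps$, and $\|P_xQP_x^\perp u\|\ge\sqrt{2\eps}$ for $x\in G$. Hence $\|\widetilde\Pi_{x,k}u\|^2\ge4\eps$ on $G$, and \eqref{eq:good} holds again.

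Now fix $x,k$ with $f_k[x]\ne0$, and apply Lemma~\ref{lem:hardy} to the chain of cells of levels $0,\ldots,R$ that contain $x$. The weight of a cell $S$ of positive level is the share of $\theta_{S,k}$ lying outside the preceding cell, so it is at least $\sigma_{S,k}$. Taking the trace against $Z_{x,k}$ gives
\[
\sum_{S\ni x}\sigma_{S,k}\langle Z_{x,k}u_{S,k},u_{S,k}\rangle\le4(4n^*+1).
\]
Multiply by $|f_k[x]|^2/M$, sum over $x$ and $k$, and use \eqref{eq:good}. The result is
\begin{equation}\label{eq:sigma}
\frac1M\sum_{\text{good}}\theta_{S,k}\,\sigma_{S,k}\le\frac{4n^*+1}{2\eps^2}.
\end{equation}

Entropy is at most cross-entropy. Comparing with the distribution $(\frac\eps{1+\eps},\frac1{1+\eps})$ therefore gives
\[
h(\sigma)\le\sigma\log(1/\eps)+\log(1+\eps)\le\sigma\log(1/\eps)+\eps .
\]
In \eqref{eq:chain} we use this bound for the good pairs and $h\le\log2$ for the bad pairs. By \eqref{eq:bad} and \eqref{eq:sigma},
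\[
H(U)\le(128e\log2+1)\,\eps R+\frac{(4n^*+1)\log(1/\eps)}{2\eps^2}.
\]
Since $128e\log2+1<243$, part (a) follows.

For (b), let $W$ be the normalized Walsh--Hadamard matrix in Sylvester's order, which is real, symmetric and flat. Then
\[
U=\sqrt{1-\eps}\,\Id+i\sqrt\eps\,W
\]
is unitary. Its off-diagonal entries alone give
\[
H(U)\ge\frac{M-1}M\,\eps\log\frac M\eps\ge\frac\eps2\log M .
\]
Let $I,J\subseteq[M]$ and $m=|I\cap J|$. The matrix $P_IUP_J$ is within $\sqrt\eps$ of the rank-$m$ matrix $\sqrt{1-\eps}\,P_{I\cap J}$, so at most $m$ of its singular values exceed $\sqrt\eps$. Its $m\times m$ submatrix indexed by $I\cap J$ has Hermitian part $\sqrt{1-\eps}\,\Id$, so at least $m$ of its singular values are at least $\sqrt{1-\eps}$. Hence $n_\eps(I,J)=0$.\hfill$\square$

\end{document}
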